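# When a Fixed Prior Limits Learning: Exact and Minimax Rates for Mean-Field Networks on Multi-Index Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field Langevin dynamics (MFLD) with unbounded input weights was recently shown to learn a particular family of rough $m$-index targets on $\mathbb R^d$ at the rate $N^{-2s/(2s+m)}$, provided that $2sd<m(d+5)$. We explain this restriction and then remove it. For a fixed prior, we determine the exact error exponent of the long-time limit, at its best temperature, over Sobolev links of any order $s>(m+1)/2$. The exponent depends on $d$ and never exceeds $(d+5)/(2d+5)$. A single run passes this barrier if the prior widens with the sample size. One restart on the learned index subspace attains the minimax rate $N^{-2s/(2s+m)}$, up to logarithms, for all $1\le m\le d$ and all $s>m/2$. This guarantee is uniform over a Sobolev ball of compactly supported links with a neighborhood of zero removed, and it requires no knowledge of $s$ or $m$.

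## 1 Introduction

A soft regularizer may leave a target within reach and still decide how quickly it is learned. Once approximation is no longer the obstacle, the next question is whether the regularizer lets the method benefit from low-dimensional structure.

For two-layer networks this question can be made precise, because MFLD converges to the minimizer of an entropy-regularized empirical risk (Mei et al., 2018; Hu et al., 2021; Nitanda et al., 2022; Chizat, 2022). In multi-index regression the target depends on $m$ unknown directions in $\mathbb R^d$ through a link of smoothness $s$, and the benchmark rate is $N^{-2s/(2s+m)}$. Anonymous (2027, Thm. 5.1), cited below as [PB], obtains this rate for noncompact $\tanh$ networks. That theorem has two limitations. Its links form a small neighborhood of one function and have at least $2s$ derivatives. It also assumes $2sd<m(d+5)$, which confines $s$ to an interval of length $5m/(2d)$.

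We keep the network, the loss and the dynamics of [PB], and prove the following.

- **A fixed prior pays for the ambient dimension.** We find the exact exponent of the estimator of [PB] over Sobolev classes. Its rate bound fails when $2sd>m(d+5)$, for each of its targets and every deterministic choice of temperature. The same estimator nevertheless recovers the index subspace at the parametric rate.
- **A wider prior is faster in a single run.** For $s>(m+5)/2$, an isotropic prior that depends on $N$ gives the exponent $(2s+d-m)/(2s+2d-m)$, which exceeds the fixed-prior exponent.
- **One restart is minimax.** Rerunning MFLD on the learned subspace gives the exponent $2s/(2s+m)$, adaptively and in every dimension. Here $s$ is the actual smoothness of the class.

**Organization.** Sec. 2 defines the model. Secs. 3–5 state the three results, and Sec. 6 discusses earlier work and limitations. Complete proofs are in the appendix.

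## 2 Problem Setup

**Gaussian multi-index regression problem.** We observe $N$ independent copies of
$$X\sim\gamma_d,\qquad Y=f^\star(X)+\xi,\qquad f^\star(x)=h(E^\top x).\tag{1}$$
Here $\gamma_d$ is the standard Gaussian measure, $E^\top E=I_m$, and $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$. For $s>m/2$ let
$$\mathcal H^s=\{h:\operatorname{supp}h\subset[-B_0,B_0]^m,\ \|h\|_{H^s(\mathbb R^m)}\le L,\ \|h\|_{L^2(\mathbb R^m)}\ge\eta\}.$$
Let $\mathcal F^s$ be the set of targets $h(E^\top\cdot)$ with $h\in\mathcal H^s$ and $E$ arbitrary. We take $\eta>0$ small enough that some $C^\infty$ function $h_0\in\mathcal H^s$ satisfies both inequalities strictly. The class then contains a Sobolev ball around $h_0$, so its minimax risk is at least $cN^{-2s/(2s+m)}$, even when $E$ is known (Stone, 1982).

We write $\|\cdot\|$ for the norm of $L^2(\gamma_d)$, $P$ and $P_N$ for population and sample means, and $\|g\|_N^2=P_Ng^2$. Put $\ell=\log(eN)$. The relation $x\lessapprox y$ means $x\le C\ell^Cy$, and "w.h.p." means with probability at least $1-CN^{-10}$. Constants may depend on the fixed model parameters, but not on $N$ or the temperature. Throughout, $N$ is sufficiently large.

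**Mean-field neural networks and estimator.** For $v=(w,b)\in\mathbb R^{d+1}$ let $\psi_v(x)=\tanh(w^\top x+b)$. A probability measure $\nu$ on $[-A,A]\times\mathbb R^{d+1}$ defines the network $f_\nu=\int a\psi_v\,d\nu(a,v)$. The prior and the penalty are
$$\nu_0=\mathrm{Unif}[-A,A]\otimes\mathcal N(0,\tau_w^2I_d)\otimes\mathcal N(0,\tau_b^2),\qquad K(\nu)=\mathrm{KL}(\nu\|\nu_0).$$
At temperature $\lambda>0$, let $\hat\nu_\lambda$ minimize $P_N(Y-f_\nu)^2+\lambda K(\nu)$, and let $\nu_\lambda$ minimize $\|f_\nu-f^\star\|^2+\lambda K(\nu)$. Their predictors are $\hat f_\lambda$ and $f_\lambda$. Both minimizers exist and are unique, and
$$d\hat\nu_\lambda/d\nu_0\propto\exp\{2aP_N[(Y-\hat f_\lambda)\psi_v]/\lambda\}.\tag{2}$$
For these standard facts see [PB, Lem. C.1]. The measure $\hat\nu_\lambda$ is the long-time limit of MFLD reflected at $a=\pm A$ [PB, Prop. E.2]. Our theorems concern this limit.

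**The two kinds of prior.** A *fixed prior* has $A,\tau_w,\tau_b$ independent of $N$, as in [PB]. The *wide prior at scale $T$*, for $1\le T\le\sqrt N$, has
$$A=N^{6d+11},\qquad\tau_w=T,\qquad\tau_b=N^2.$$
With the wide prior we report the clipped predictor $[f]=\max\{-\ell,\min\{f,\ell\}\}$.

**Regular targets and the earlier family.** For a finite signed measure $\alpha$ on $\mathbb R^{d+1}$, write $\psi[\alpha]=\int\psi_v\,d\alpha$. Let $\|\alpha\|$ be its total variation and $M(\alpha)=\int|v|^2d|\alpha|$. A target is *regular* if it equals $\psi[\alpha]$ with $\|\alpha\|\le A/4$ and $M(\alpha)<\infty$.

Given $m\ge2$ and a nominal smoothness $s_0>m/2$, put $k=\lceil s_0\rceil$. The family $\mathcal G$ of [PB, App. C.3] consists of small $H^{2k+1}$ perturbations of a cut-off multiple of $\operatorname{sgn}(z_1)|z_1|^{2k}$. Its targets are nonzero and regular [PB, Lem. C.5, Prop. C.7]. For suitable $L$ and $\eta$ it lies in $\mathcal H^{s}$ with $s=2k+\frac14$. This value exceeds both $2s_0$ and $(m+5)/2$.

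## 3 The Exact Rate Under a Fixed Prior

Put $\rho_0=\frac{d+1}{2d+1}$ and $\beta_d=\frac{d+5}{2d+5}$, and define
$$\theta=\min\Big\{1,\frac{4s}{2s+m+5}\Big\},\qquad\rho=\max\Big\{\rho_0,\frac{\theta(d+5)}{5\theta+2d}\Big\},\qquad\lambda_N=N^{-\rho/\theta}.$$
Thus $\frac12<\rho_0\le\rho\le\beta_d$, and $\rho=\beta_d$ when $s\ge(m+5)/2$.

**Theorem 3.1 (Exact exponent).** *Let $1\le m\le d$ and $s>(m+1)/2$. There is $A_0=A_0(s,m,B_0,L)$ such that every fixed prior with $A\ge A_0$ satisfies (i) and (ii).*

*(i) $\sup_{f^\star\in\mathcal F^s}\mathbb E\|\hat f_{\lambda_N}-f^\star\|^2\lessapprox N^{-\rho}$.*

*(ii) If $s<(m+5)/2$, then $\inf_{\lambda>0}\sup_{f^\star\in\mathcal F^s}\mathbb E\|\hat f_\lambda-f^\star\|^2\gtrapprox N^{-\rho}$.*

*(iii) Let $m<d$. For any fixed prior and any nonzero regular target $f^\star=h(E^\top\cdot)$,*
$$\inf_{\lambda>0}\mathbb E\|\hat f_\lambda-f^\star\|^2\gtrapprox N^{-\beta_d}\quad\text{for infinitely many }N.$$

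When $A\ge A_0$, the link $h_0$ gives a regular target. Hence, for $m<d$, $\rho$ is exactly the best worst-case exponent that a sequence of temperatures can achieve. It is strictly smaller than $2s/(2s+m)$.

Part (iii) applies to every member of $\mathcal G$. Since $2s_0/(2s_0+m)>\beta_d$ is equivalent to $2s_0d>m(d+5)$, the dimension condition of [PB] is necessary for its estimator and family, except possibly at equality.

*Proof idea.* Stationarity forces the residual to be nearly orthogonal to every function with a cheap network representation. The network must therefore fit the noise in all $d$ dimensions up to frequency $T\approx\min\{(N\lambda^2)^{-1/5},N^{1/(2d+1)}\}$, at cost $T^d/N$. Raising the temperature creates bias instead. For rough links it erases an oscillating component. For regular targets, a squared bias eventually below $\lambda/\log^2(1/\lambda)$ would yield an exact representation with finite entropy, and none exists when $m<d$. See Appendix C. □

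### 3.1 Recovery of the index subspace

Let $(U_t)$ be the Ornstein–Uhlenbeck semigroup. As in [PB], set
$$G(f)=\int\nabla U_1f\,(\nabla U_1f)^\top d\gamma_d.$$
Let $\Pi(f)$ project onto the eigenvectors of $G(f)$ with eigenvalue above $1/\log\ell$, and put $\Pi^\star=EE^\top$.

**Corollary 3.2 (Parametric subspace recovery).** *In the setting of Thm. 3.1(i), uniformly over $f^\star\in\mathcal F^s$ and $0<\lambda\le\lambda_N$, the projector $\Pi(\hat f_\lambda)$ has rank $m$ w.h.p., and*
$$\mathbb E\|\Pi(\hat f_\lambda)-\Pi^\star\|_{\mathrm F}^2\le C/N.$$

The corresponding bound in [PB, Cor. 5.3] is $N^{-2s_0/(2s_0+m)}$.

> **Takeaway: What a fixed prior can learn.** It finds the index subspace at the parametric rate, but it keeps fitting noise outside that subspace.

## 4 A Faster Single Run with a Wide Prior

**Theorem 4.1 (Passing the fixed-prior barrier).** *Let $1\le m\le d$ and $s>(m+5)/2$. Use the wide prior at scale $T=N^{1/(2s+2d-m)}$ and the temperature $\lambda=A/\sqrt{NT}$. Then*
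$$\sup_{f^\star\in\mathcal F^s}\mathbb E\|[\hat f_\lambda]-f^\star\|^2\lessapprox N^{-\frac{2s+d-m}{2s+2d-m}}.$$

The exponent exceeds $\beta_d$ and tends to one as $s\to\infty$. For $m<d$ it also exceeds the ambient Sobolev exponent $2s/(2s+d)$. The theorem applies to $\mathcal G$ in every dimension.

*Proof idea.* Neurons with $|w|\le T$ are almost free, and they span about $T^d$ dimensions. Larger neurons pay an $\ell_1$-type penalty of strength $\lambda/A$. The part of the target above frequency $T$ needs total output weight only $T^{(m+1)/2-s}$, because it depends on $m$ variables. See Appendix D. □

## 5 Beyond the Ambient Dimension: One Restart

Split the data into three equal parts. To simplify notation, let each part have size $N$. The *restarted estimator* $\hat f^{\mathrm{re}}$ is built in three steps.

1. On the first part, compute $\hat f_\lambda$ with $A=\sqrt\ell$ and $\tau_w=\tau_b=\lambda=1$. Let the columns of $\hat E$ be an orthonormal basis of the range of $\Pi(\hat f_\lambda)$. If this range is trivial, return zero.
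2. On the second part, replace $X_i$ by $\hat E^\top X_i$. For each dyadic $T\in[1,\sqrt N]$, compute the clipped predictor with the wide prior at scale $T$ in the reduced dimension, and with $\lambda=A$.
3. Return the candidate with the smallest squared error on the third part.

The *fixed-prior variant* uses fixed values $A\ge A_0$, $\tau_w$ and $\tau_b$ throughout. It takes $\lambda=1/\ell$ in step 1 and all dyadic $\lambda\in[N^{-2},1]$ in step 2. Each of its runs is the estimator of [PB] at some temperature.

**Theorem 5.1 (Minimax rate in every dimension).** *For all $1\le m\le d$ and all $s>m/2$,*
$$\sup_{f^\star\in\mathcal F^s}\mathbb E\|\hat f^{\mathrm{re}}-f^\star\|^2\lessapprox N^{-2s/(2s+m)}.$$
*The fixed-prior variant satisfies the same bound when $(m+1)/2<s\le(m+5)/2$.*

The restarted estimator uses none of $s,m,L,B_0,\eta,\sigma$.

*Proof idea.* The first run is heavily biased. By symmetry, however, the matrix $G(f_\lambda)$ of its population version commutes with $\Pi^\star$, so the bias does not rotate the leading eigenspace. Only the fluctuation $\hat f_\lambda-f_\lambda$ matters, and it is nearly of order $N^{-1/2}$. The second run then solves an $m$-dimensional problem. See Appendix E. □

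**A concrete regime.** Take $m=2$, $s_0=2$ and $d=20$, so that $\mathcal G\subset\mathcal H^4$. The theorem of [PB] does not apply, and its nominal exponent $2/3$ is unattainable by its estimator.

| Method | Exponent on $\mathcal G$ |
|---|---|
| Fixed prior, best temperature (exact) | $5/9$ |
| Wide prior, one run | at least $13/23$ |
| Fixed prior, one restart | at least $7/9$ |
| Restarted estimator | at least $4/5$ |

> **Takeaway: Removing the dimension restriction.** Once the learned subspace is fed back into training, the exponent is optimal and no longer involves $d$.

## 6 Discussion and Limitations

**Implications for regularization design.** Under a fixed prior, one temperature controls both the suppression of ambient noise and the concentration of neurons near the index subspace. Thm. 3.1 gives the exact price of this coupling. A restart assigns the two tasks to different runs.

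**Relation to prior work on mean-field learning theory.** The closest work is [PB]. We take from it the model, the dyadic ridge formula, the smoothing of comparators, the matrix $G$ with its eigengap, and the observation that absolutely continuous laws cannot represent lower-dimensional targets. The case $\theta=1$ of Thm. 3.1(i) is implicit in its appendix. It proves no lower bound for the noncompact estimator and no rate faster than $N^{-\beta_d}$.

Shang et al. (2026) obtain near-parametric rates for spherical MFLD when the link is well specified by the activation. Mousavi-Hosseini et al. (2025) bound the sample complexity of MFLD through an effective dimension. Outside MFLD, Bach (2017) proves adaptation of convex networks to index structure at slower rates, and Ardeshir et al. (2023) show that variation-norm interpolation can fail to exploit such structure. Tinsi and Dalalyan (2022) obtain ambient Sobolev rates for aggregated networks with Gaussian priors.

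**Relation to dimension reduction and approximation theory.** Intrinsic-dimension rates are known for other estimators (Gaïffas and Lecué, 2007; Klock et al., 2021), and estimating a subspace before refitting is classical (Hristache et al., 2001). Yuan et al. (2023) obtain root-$N$ subspace estimates from smoothed gradient outer products. Zhu et al. (2026) study gradient outer products of kernel predictors. Cor. 3.2 is an instance of the plug-in property of Bickel and Ritov (2003). The wide prior draws on lazy scaling (Chizat et al., 2019) and on bandwidth selection for analytic kernels (Eberts and Steinwart, 2013). The convex-hull exponent in Lem. B.1 goes back to Makovoz (1996); see also Siegel and Xu (2024).

**Limitations.** The design is Gaussian, the dimensions are fixed, and logarithmic factors are not optimized. The subspace results need $\eta>0$. Thm. 3.1(iii) holds along a subsequence, and our lower bounds concern deterministic temperatures and an output bound with slack. The wide prior uses a polynomially large output bound, and at $\lambda=A$ it behaves like a kernel method. Only the fixed-prior variant of the restart keeps the original scaling. We do not know whether some single isotropic run is minimax for $m<d$. Training time and finite width are not addressed.

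## A Ridge Representations and Entropy Cost

Fix $0\le\chi\in C_c^\infty((\frac12,2))$ with $\sum_{j\in\mathbb Z}\chi(2^{-j}r)=1$ for $r>0$. We use the Fourier convention $\widehat h(y)=\int e^{-iy^\top z}h(z)\,dz$.

**Lemma A.1 (Dyadic representation, after [PB, Lem. C.2]).** *Let $h\in L^2(\mathbb R^n)$ be real and supported in a fixed cube, and let $\widehat h_j(y)=\chi(2^{-j}|y|)\widehat h(y)$. There are signed measures $\alpha_j$ on $\{|w|=2^j\}$ with $h_j=\psi[\alpha_j]$ such that, for every $t\ge0$,*
$$\int(1+4^{-j}b^2)\,d|\alpha_j|\le C_t2^{j(\frac{n+1}2-t)}\|h\|_{H^t}\quad(j\ge0),\qquad\int(1+b^2)\,d|\alpha_j|\le C2^{jn}\|h\|_{L^2}\quad(j<0).$$

*Proof.* Put $T=2^j$ and $T_+=\max\{1,T\}$. For a unit vector $u$, define a real Schwartz function $q_u$ by
$$\widehat q_u(r)=i(2\pi)^{-n}T^n\sinh(\pi r/2)\,|r|^{n-1}\chi(|r|)\,\widehat h(Tru).$$
Away from zero, the transform of $\tanh$ is $\pi/(i\sinh(\pi r/2))$. Fourier inversion in polar coordinates therefore gives
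$$h_j(z)=\int_{\mathbb S^{n-1}}\int_{\mathbb R} q_u(b)\tanh(Tu^\top z-b)\,db\,du,$$
which defines $\alpha_j$. By Cauchy–Schwarz and Plancherel,
$$\int(1+b^2/T_+^2)|q_u|\,db\le CT_+^{1/2}\sum_{k\le3}T_+^{-k}\|\widehat q_u^{(k)}\|_{L^2}.$$
Each derivative falling on $\widehat h(Tru)$ produces a factor $T\le T_+$. Integrating over $u$ bounds the weighted mass by
$$CT_+^{1/2}T^{n/2}\sum_{|\kappa|\le3}\|\partial^\kappa\widehat h\|_{L^2(T/2<|y|<2T)}.$$
Up to a unimodular factor, $\partial^\kappa\widehat h$ is the transform of $z^\kappa h$. By compact support, each norm in the sum is at most $CT^{-t}\|h\|_{H^t}$ for $T\ge1$, and at most $CT^{n/2}\|h\|_{L^2}$ for $T<1$. □

For $f=h(E^\top\cdot)\in\mathcal F^s$, push these measures forward by $w\mapsto Ew$. Set $\alpha_{\le T}=\sum_{2^j\le T}\alpha_j$ for $T\ge1$. Since $s>m/2$, we have $\|\widehat h\|_{L^1}\le C$, and summation gives
$$\|\psi[\alpha_{\le T}]-f\|\le CT^{-s},\quad\|\psi[\alpha_{\le T}]\|_\infty\le C,\quad\|\alpha_{\le T}\|\le CT^{1/2},\quad M(\alpha_{\le T})\le CT^{5/2}.\tag{3}$$

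If $s>(m+1)/2$, then $A_0:=4\sup_{h\in\mathcal H^s}\sum_j\|\alpha_j\|$ is finite, and $M(\alpha_{\le T})\le CT^{((m+5)/2-s)_+}\log(eT)$. For $\lambda\le1$, choose $T^{-2s}=\lambda^\theta$. Then $\alpha=\alpha_{\le T}$ satisfies
$$\|\alpha\|\le A_0/4,\qquad\|\psi[\alpha]-f\|^2+\lambda(1+M(\alpha))\le C\lambda^\theta\log(e/\lambda).\tag{4}$$
Taking $t$ large in Lem. A.1 also shows that $h_0(E^\top\cdot)$ is regular when $A\ge A_0$.

For $0<\varepsilon\le1$, let $\alpha^\varepsilon$ be the convolution of $\alpha$ with the uniform law on the $\varepsilon$-ball. Since $\tanh$ is 1-Lipschitz,
$$|\psi[\alpha^\varepsilon](x)-\psi[\alpha](x)|\le\varepsilon\|\alpha\|(1+|x|).\tag{5}$$

**Lemma A.2 (Entropy cost).** *In each case below there is a law $\mu$ with $f_\mu=\psi[\alpha^\varepsilon]$ and the stated entropy. Constants depend only on $d$ and a lower bound for $\tau_w,\tau_b$.*

*(a) If $\|\alpha\|\le A/2$, then*
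$$K(\mu)\le\frac CA\int\Big(\log\frac{e+\tau_w+\tau_b}\varepsilon+\frac{|w|^2}{\tau_w^2}+\frac{b^2}{\tau_b^2}\Big)d|\alpha|.$$

*(b) If $\alpha$ is carried by $\{|w|\le\tau_w,|b|\le\tau_b\}$ and $B:=C\|\alpha\|\tau_w^d\tau_b\varepsilon^{-d-1}\le A/3$, then $K(\mu)\le3B^2/A^2$.*

*Proof.* (a) Let $\mu_v$ be uniform on the product of $\pm[0,A]$ and the $\varepsilon$-ball around $v$, with the sign of $\alpha$ at $v$. Set
$$\mu=(1-2\|\alpha\|/A)\,\nu_0+\frac2A\int\mu_v\,d|\alpha|(v).$$
Since $f_{\nu_0}=0$, this law has the required predictor. Computing $K(\mu_v)$ directly and using convexity of $K$ gives the bound.

(b) The density $c$ of $\alpha^\varepsilon$ with respect to the $v$-marginal of $\nu_0$ satisfies $|c|\le B$. Take $d\mu=(1+3ac(v)/A^2)\,d\nu_0$. Then use $\int a^2d\nu_0=A^2/3$ and $\mathrm{KL}\le\chi^2$. □

## B Empirical-Process Bounds

In this appendix and in Props. C.1 and D.1 we allow a more general regression model: $X\sim\gamma_d$, $\|f^\star\|_\infty\le C$ and $\mathbb E[e^{t\xi}\mid X]\le e^{Ct^2}$ for all real $t$. We assume $A\le N^{6d+11}$.

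Let $R=5\sqrt\ell$ and $D=[-R,R]^d$. Then $\gamma_d(D^c)\le CN^{-12}$, so all $X_i$ lie in $D$ w.h.p. For $1\le T\le N$ define
$$\Gamma_T(\nu)=\frac{T^d}N+\frac{A\,\nu(|w|>T)}{\sqrt{NT}}.$$

**Lemma B.1 (Uniform entropy).** *Let $\mathcal C_\kappa=\{f_\nu:A\nu(|w|>T)\le\kappa\}$. For every finitely supported probability $Q$ on $D$ and every $\epsilon>0$,*
$$\log\mathcal N(\epsilon,\mathcal C_\kappa,L^2(Q))\le C(RT)^d\log^{d+1}(e+A/\epsilon)+C(\kappa/\epsilon)^{2d/(d+1)}.$$

*Proof.* The contribution of $\{|w|\le T\}$ extends holomorphically to $\{|\operatorname{Im}x|\le1/T\}$, where its modulus is at most $2A$. Split $D$ into $O((RT)^d)$ cubes of side at most $c/T$. On each cube, Cauchy's estimates let us truncate the Taylor series at degree $O(\log(e+A/\epsilon))$. Rounding the coefficients gives the first term, even in the supremum norm.

Since $\tanh y=\frac12\int\operatorname{sgn}(y-t)\operatorname{sech}^2t\,dt$, the remaining contribution lies in $\kappa$ times the closed convex hull of the signs of affine functions. We use two published results.

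- Haussler's packing lemma, in the form of Matoušek (1999, Lem. 5.14): if a set system cuts $O(n^d)$ subsets from any $n$ points, then a subfamily that is $\delta$-separated in normalized counting measure has $O(\delta^{-d})$ members. Half-spaces in $\mathbb R^d$ qualify, and the case $d=1$ is elementary. Repeating points handles weights. The signs therefore have $L^2(Q)$ covering numbers $O(\epsilon^{-2d})$.
- If a class bounded by one has $L^2(Q)$ covering numbers at most $C\epsilon^{-V}$, then its closed convex hull has log-covering numbers at most $C'\epsilon^{-2V/(V+2)}$, where $C'$ depends only on $C$ and $V$ (van der Vaart and Wellner, 1996, Thm. 2.6.9).

Taking $V=2d$ gives the second term. □

**Lemma B.2 (Localized deviations).** *Fix $T$ and a function $f_0$ with $|f_0|\le\ell$. Fix also $\Phi(x,u)$ that vanishes at $u=0$ and is $4\ell$-Lipschitz in $u\in[-2\ell,2\ell]$. W.h.p., for all $\nu$,*
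$$|P_N\xi(f_\nu-f_0)|\lessapprox\|f_\nu-f_0\|_N\sqrt{\Gamma_T(\nu)}+\Gamma_T(\nu),\tag{6}$$
$$|(P_N-P)\Phi(\cdot,[f_\nu]-f_0)|\lessapprox\|[f_\nu]-f_0\|\sqrt{\Gamma_T(\nu)}+\Gamma_T(\nu).\tag{7}$$
*The implied constants do not depend on $T$, $f_0$, $\Phi$ or the prior.*

*Proof.* Fix $\kappa$ and put $\Gamma=T^d/N+\kappa/\sqrt{NT}$. Let
$$J(\delta)=\sup_Q\int_0^\delta\sqrt{1+\log\mathcal N(\epsilon,\mathcal C_\kappa,L^2(Q))}\,d\epsilon.$$
For $\delta^2\ge\Gamma$ we have $T\le(N\Gamma)^{1/d}$, and so $\kappa/\delta\le\sqrt{NT\Gamma}\le(N\Gamma)^{(d+1)/(2d)}$. Lem. B.1 gives
$$J(\delta)\lessapprox\delta\{T^{d/2}+(\kappa/\delta)^{d/(d+1)}\}\le2\delta\sqrt{N\Gamma}.$$

For (6), condition on the design. Dudley's tail bound (Vershynin, 2018, Thm. 8.1.6) bounds the supremum over $f\in\mathcal C_\kappa$ with $\|f-f_0\|_N\le\delta$ by $C(J(\delta)+\delta\sqrt u)/\sqrt N$, with probability $1-2e^{-u}$.

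For (7), multiply the functions by $\mathbf 1_D/(8\ell^2)$. Restricting to $D$ changes population means by at most $1/N$. The resulting class is bounded by one, and neither distances nor norms have increased. For such a class with $L^2(P)$ radius $\delta$, van der Vaart and Wellner (2011, Thm. 2.1) bound the expected supremum of $|P_N-P|$ by
$$C\{J(\delta)/\sqrt N+J(\delta)^2/(\delta^2N)\}.$$
By Bousquet (2002), with probability $1-e^{-u}$ the supremum is at most twice its mean plus $C(\delta\sqrt{u/N}+u/N)$.

With $u=20\ell$, both suprema are $\lessapprox\delta\sqrt\Gamma+\Gamma$. Take a union bound over the $O(\ell^2)$ relevant dyadic pairs $\kappa\ge1/N$ and $\delta\ge\sqrt\Gamma$. For each $\nu$, use the smallest admissible pair. □

We now drop the subscript $\lambda$ on the estimator and write $\Delta=\hat f-f^\star$. Comparison with $\nu_0$ gives $\|Y-\hat f\|_N\le\|Y\|_N$, which is at most $C$ w.h.p. Comparison with $(1-t)\hat\nu+t\mu$ as $t\downarrow0$, using convexity of $K$, gives
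$$2P_N[(Y-\hat f)(f_\mu-\hat f)]+\lambda K(\hat\nu)\le\lambda K(\mu)\quad\text{for all }\mu.\tag{8}$$

**Lemma B.3 (Basic inequality).** *Fix $T$ and a deterministic $f_1$ with $\|f_1\|_\infty\le C$. There is $\Lambda=C\ell^C\ge1$, independent of $T$, such that the following holds w.h.p. For every function $g$ and every law $\mu$ with $\|f_\mu-f_1-g\|_N\le C\ell/N$,*
$$P_N[(\xi-\Delta)g]+\tfrac12\|\Delta\|_N^2+\tfrac\lambda2K(\hat\nu)\le\tfrac\lambda2K(\mu)+\Lambda\{\|f_1-f^\star\|^2+\Gamma_T(\hat\nu)\}.\tag{9}$$
*Moreover,*
$$\|[\hat f]-f^\star\|^2\le2\|\Delta\|_N^2+\Lambda\Gamma_T(\hat\nu).\tag{10}$$

*Proof.* Put $e=f_1-f^\star$. In (8), replace $f_\mu-\hat f$ by $g+e-\Delta$, at a cost of $C\ell/N$. Then expand
$$P_N[(\xi-\Delta)(e-\Delta)]=\|\Delta\|_N^2-P_N\xi\Delta-P_N\Delta e+P_N\xi e.$$
By (6), $P_N\xi\Delta\le\frac14\|\Delta\|_N^2+C\ell^C\Gamma_T(\hat\nu)$. Also $P_N\Delta e\le\frac14\|\Delta\|_N^2+\|e\|_N^2$. Bernstein's inequality and the sub-Gaussian tail give $\|e\|_N^2+|P_N\xi e|\lessapprox\|e\|^2+1/N$. This proves (9).

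For (10), use (7) with $\Phi=u^2$, and note that clipping reduces the pointwise error. □

**Lemma B.4 (Stability).** *If $A\le\ell$, then for each fixed $\lambda>0$ and $T$, w.h.p. $\|\hat f_\lambda-f_\lambda\|^2\lessapprox\Gamma_T(\hat\nu_\lambda)$.*

*Proof.* Put $g=\hat f_\lambda-f_\lambda$. Add (8) with $\mu=\nu_\lambda$ to its population analogue with $\mu=\hat\nu_\lambda$. The entropies cancel, leaving
$$\|g\|_N^2\le P_N\xi g+(P_N-P)[(f^\star-f_\lambda)g].$$
Write $\Gamma=\Gamma_T(\hat\nu_\lambda)$. Lem. B.2 with $f_0=f_\lambda$ gives $\|g\|_N^2\lessapprox\|g\|\sqrt\Gamma+\Gamma$. By (7) with $\Phi=u^2$, the same bound holds for $\|g\|^2$, and the claim follows. □

## C Prediction Theory for a Fixed Prior

### C.1 Upper bound and moment matching

Define
$$\mathfrak v_\lambda=\min\big\{N^{-\rho_0},\ N^{-1}\max\{1,(N\lambda^2)^{-d/5}\}\big\}.$$
This quantity is nonincreasing in $\lambda$, and $\mathfrak v_{\lambda_N}=\lambda_N^\theta=N^{-\rho}$.

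The entropy inequality $\int\phi\,d\nu\le K(\nu)+\log\int e^\phi d\nu_0$ gives $\int|w|^2d\nu\le C(1+K(\nu))$. Hence $A\nu(|w|>T)\le C_1\min\{1,(1+K(\nu))/T^2\}$. Set
$$T_\lambda=\min\big\{N^{1/(2d+1)},\ \max\{1,(4C_1\Lambda/(\lambda\sqrt N))^{2/5}\}\big\}.$$
Considering the two branches of this minimum separately shows that, for all $\nu$,
$$\Lambda\Gamma_{T_\lambda}(\nu)\le\tfrac\lambda4(1+K(\nu))+C\ell^C\mathfrak v_\lambda.\tag{11}$$

**Proposition C.1.** *Let $\lambda\le1$, and let $\alpha$ be deterministic with $\|\alpha\|\le A/4$. Put*
$$r=\|\psi[\alpha]-f^\star\|^2+\lambda(1+M(\alpha))+\mathfrak v_\lambda.$$
*W.h.p.,*
$$\|\Delta\|^2+\lambda K(\hat\nu)+\Gamma_{T_\lambda}(\hat\nu)\lessapprox r,\tag{12}$$
*and, simultaneously for all finite signed measures $\omega$,*
$$|P_N[(\xi-\Delta)\psi[\omega]]|\lessapprox r\|\omega\|+\lambda M(\omega).\tag{13}$$

*Proof.* Suppose first that $\|\omega\|\le A/4$. Apply Lem. A.2(a) to $\alpha+\omega$ with $\varepsilon=N^{-2}$. The resulting law has $K(\mu)\le C(\ell+M(\alpha)+M(\omega))$. By (5), it is admissible in (9) with $f_1=\psi[\alpha]$ and $g=\psi[\omega]$. Together with (11), this gives
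$$P_N[(\xi-\Delta)\psi[\omega]]+\tfrac12\|\Delta\|_N^2+\tfrac\lambda4K(\hat\nu)\lessapprox r+\lambda M(\omega).$$
Taking $\omega=0$ and using (10) and (11) proves (12). Replacing a general $\omega\ne0$ by $\pm A\omega/(4\|\omega\|)$ proves (13). □

**Proof of Thm. 3.1(i).** Combine (4) and (12) at $\lambda=\lambda_N$. On the exceptional event the error is bounded by a constant. □

### C.2 Low temperatures fit ambient noise

**Proposition C.2.** *In model (1), fix a regular target and $c>0$. For every $\lambda\le N^{-1/2-c}$, we have $\|\Delta\|^2\gtrapprox\mathfrak v_\lambda$ with probability at least $1/2$.*

*Proof.* For a large constant $C'$, let
$$T=\big\lfloor\ell^{-C'}\min\{N^{1/(2d+1)},(N\lambda^2)^{-1/5}\}\big\rfloor.$$
Then $T\to\infty$ and $T^d/N\gtrapprox\mathfrak v_\lambda$. Fix $0\le\zeta\in C_c^\infty((0,1)^d)$ with maximum one. For $k\in\{0,\dots,T-1\}^d$ put $\zeta_k(x)=\zeta(Tx-k)$, and define
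$$g=\sum_k\operatorname{sgn}(P_N\xi\zeta_k)\,\zeta_k.$$

Since $N/T^d\ge\sqrt N$, Chernoff's bound gives $P_N\zeta_k^2\ge c'T^{-d}$ for all $k$, w.h.p. Given such a design, the variables $P_N\xi\zeta_k$ are independent centered Gaussians with variance at least $c'\sigma^2/(NT^d)$. With probability tending to one, therefore,
$$P_N\xi g=\sum_k|P_N\xi\zeta_k|\ge c''\sqrt{T^d/N}.$$

For any choice of signs, $|g|\le1$ and $\|g\|_{H^{d+3}}\le CT^{d+3}$. Apply Lem. A.1 in dimension $d$, with $t=0$ for $2^j\le T$ and $t=d+3$ otherwise. It gives $g=\psi[\omega]$ with $\|\omega\|\le CT^{(d+1)/2}$ and $M(\omega)\le CT^{(d+5)/2}$.

Regularity allows $r\le C(\lambda+N^{-\rho_0})$ in Prop. C.1. By (7) with $\Phi=|u|$ and by (12),
$$P_N\Delta g\le P_N|\Delta|\le\|\Delta\|+C\ell^Cr.$$
Since (13) holds for all $\omega$ at once, it applies to our data-dependent choice and yields
$$c''\sqrt{T^d/N}\le\|\Delta\|+C\ell^CT^{(d+1)/2}(N^{-\rho_0}+\lambda T^2).$$
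The last term divided by $\sqrt{T^d/N}$ equals
$$C\ell^C\big(\sqrt{NT}\,N^{-\rho_0}+\lambda\sqrt N\,T^{5/2}\big)\le2C\ell^{C-C'/2}.$$
This tends to zero when $C'$ is large. □

### C.3 High temperatures create bias

Comparing the objectives at two temperatures shows that $K(\hat\nu_\lambda)$ is nonincreasing in $\lambda$ and that $\|f_\lambda-f^\star\|$ is nondecreasing.

**Proof of Thm. 3.1(ii).** For $\lambda\le\lambda_N$, apply Prop. C.2 to the link $h_0$ and use $\mathfrak v_\lambda\ge N^{-\rho}$.

For $\lambda\ge\lambda_N$ we add an oscillation to $h_0$. Choose a real, even, smooth $\zeta$ supported in $[-B_0,B_0]^m$ with $\widehat\zeta\ge0$ and $\widehat\zeta(0)>0$. For large $T$, define a real function $H$, supported in the same cube, by
$$\widehat H(y)=T^{(m-1)/2}\,\frac{|y|^4}{T^4}\int_{\mathbb S^{m-1}}\widehat\zeta(y-Tu)\,du.$$
For every $p$, the integral is at most $C_pT^{1-m}(1+||y|-T|)^{-p}$. It is at least $cT^{1-m}$ when $||y|-T|\le c$. Consequently,
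$$\|H\|_{L^2}\asymp1,\qquad\|H\|_{H^s}\le CT^s,\qquad\sup_{|u|=1}\int_{\mathbb R}|\widehat H(ru)|\,|r|^{-3}dr\le CT^{-(m+5)/2}.$$
The Fourier slice identity and $\sinh t\ge t^3/6$ for $t\ge0$ give, for $w\in\mathbb R^m\setminus\{0\}$,
$$\Big|\int H(z)\tanh(w^\top z+b)\,dz\Big|\le\int_{\mathbb R}\frac{|\widehat H(rw/|w|)|}{2|w|\,|\sinh(\pi r/(2|w|))|}\,dr\le C|w|^2T^{-(m+5)/2}.$$
For $w=0$ the integral vanishes.

Let $\varphi_m$ be the Gaussian density, and set $g=c_0T^{-s}(H/\varphi_m)(E^\top\cdot)$. For a small fixed $c_0$, the target $f^\star=h_0(E^\top\cdot)+g$ lies in $\mathcal F^s$, and $\|g\|\asymp T^{-s}$. Conditioning on the coordinates orthogonal to $E$ gives
$$|\langle g,\psi_v\rangle|\le C|w|^2T^{-s-(m+5)/2}\quad\text{for all }v\in\mathbb R^{d+1}.$$

By monotonicity, (4) and (12), $\int|w|^2d\hat\nu_\lambda\lessapprox\lambda_N^{\theta-1}$ w.h.p., uniformly over $\mathcal F^s$. Since $h_0(E^\top\cdot)$ is regular,
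$$\langle g,f^\star-\hat f_\lambda\rangle\ge\|g\|^2-C\ell^CT^{-s-(m+5)/2}\lambda_N^{\theta-1}.$$
Choose $T^{(m+5)/2-s}=\ell^{C'}\lambda_N^{\theta-1}$ with $C'$ large. The right side is then at least $\|g\|^2/2$. Hence $\|\Delta\|^2\ge\|g\|^2/4\gtrapprox\lambda_N^\theta=N^{-\rho}$. □

**Proof of Thm. 3.1(iii).** We first show that
$$\|f_{2^{-j}}-f^\star\|^2>2^{-j}/j^2\quad\text{for infinitely many }j.\tag{14}$$
Optimality of $\nu_{\lambda/2}$ against $\nu_\lambda$ gives
$$K(\nu_{\lambda/2})-K(\nu_\lambda)\le2\|f_\lambda-f^\star\|^2/\lambda.$$
If (14) fails, these upper bounds are summable along $\lambda=2^{-j}$. Then $K(\nu_{2^{-j}})$ is bounded while $f_{2^{-j}}\to f^\star$. Sublevel sets of $K$ are weakly compact, so a limit point $\nu\ll\nu_0$ satisfies $f_\nu=f^\star$.

We rule this out as in [PB, Lem. C.10]. Take $y\ne0$ with $E^\top y=0$. By continuity, $f_\nu(x+ty)=f_\nu(x)$ for all $x$ and $t$. Since $\nu(w^\top y=0)=0$, the limits as $t\to\pm\infty$ are $\pm\int a\operatorname{sgn}(w^\top y)\,d\nu$. Thus $f_\nu=0$, a contradiction. This proves (14).

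Now put $\lambda_N=N^{-\beta_d}$. Regularity, (12) and monotonicity give $K(\hat\nu_\lambda)\lessapprox1$ w.h.p. for $\lambda\ge\lambda_N$. Apply (11) at $\lambda_N$ and Lem. B.4 with $T=T_{\lambda_N}$. For each $\lambda\ge\lambda_N$, w.h.p.,
$$\|\hat f_\lambda-f_\lambda\|^2\le\Lambda_1\lambda_N,$$
where $\Lambda_1=C\ell^C\ge1$ does not depend on $\lambda$.

Set $\lambda_N^+=\Lambda_1\ell^3\lambda_N$. For a large $j$ satisfying (14), let $N$ be the largest integer with $\lambda_N^+\ge2^{-j}$. Then $2^{-j}\ge\lambda_N^+/2$ and $j\le C\ell$. There are two cases.

- If $\lambda\ge\lambda_N^+$, then $\|f_\lambda-f^\star\|^2\ge c\lambda_N^+/\ell^2\ge4\Lambda_1\lambda_N$. The triangle inequality gives $\|\Delta\|^2\ge\lambda_N$ w.h.p.
- If $\lambda\le\lambda_N^+$, Prop. C.2 gives $\mathbb E\|\Delta\|^2\gtrapprox\mathfrak v_{\lambda_N^+}\gtrapprox N^{-\beta_d}$. □

## D Prediction Theory for the Wide Prior

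**Proposition D.1.** *Let $f^\circ\in\mathcal F^s$ be deterministic, and use the wide prior at scale $T$. W.h.p.,*
$$\|[\hat f]-f^\star\|^2\lessapprox\|f^\circ-f^\star\|^2+\frac{T^d}N+\begin{cases}T^{-2s}&\text{if }\lambda=A,\\T^{m/2-s}/\sqrt N&\text{if }\lambda=A/\sqrt{NT}\text{ and }s>\frac{m+5}2.\end{cases}$$

*Proof.* Put $T'=16\Lambda^2\ell^2T$, which is at most $N$. The entropy inequality applied to an indicator, together with the Gaussian tail, gives
$$A\nu(|w|>T')\le AK(\nu)+2A\nu_0(|w|>T')\le AK(\nu)+1/N.$$
In both cases $\lambda\ge A/\sqrt{NT}$, so $\Lambda\Gamma_{T'}(\nu)\le\frac\lambda4K(\nu)+C\ell^CT^d/N$. Apply (9) and (10) at scale $T'$ with $g=0$. For any admissible pair $(f_1,\mu)$,
$$\|[\hat f]-f^\star\|^2\lessapprox\|f_1-f^\star\|^2+T^d/N+\lambda K(\mu).\tag{15}$$

Take the measures $\alpha_j$ of $f^\circ$ and $\varepsilon=N^{-2}$. Let $\alpha'$ be the restriction of $\alpha_{\le T}$ to $\{|b|\le N^2\}$. By (3), the discarded mass is at most $CT^{5/2}/N^4\le C/N$. Lem. A.2(b) applies to $\alpha'$, and also to $2\alpha'$, with $B\le CN^{3d+5}$. In either case the resulting law has
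$$\lambda K(\mu)\le3B^2/A\le C/N.$$

For the first bound, use the law for $\alpha'$ with $f_1=\psi[\alpha_{\le T}]$. This pair is admissible by (5), and (3) and (15) conclude.

For the second bound, put $\alpha''=\sum_{2^j>T}\alpha_j$. Since $s>(m+5)/2$, Lem. A.1 gives
$$\int(1+|v|^2/T^2)\,d|\alpha''|\le CT^{(m+1)/2-s}.$$
Let $\mu$ be the average of the law for $2\alpha'$ and the law given by Lem. A.2(a) for $2\alpha''$. It is admissible with $f_1=f^\circ$. By convexity,
$$\lambda K(\mu)\lessapprox\frac1N+\frac\lambda A\,T^{(m+1)/2-s}=\frac1N+\frac{T^{m/2-s}}{\sqrt N}.\qquad\square$$

**Proof of Thm. 4.1.** Take $f^\circ=f^\star$. The stated $T$ makes $T^d/N$ and $T^{m/2-s}/\sqrt N$ both equal to the claimed rate. On the exceptional event the squared error is at most $4\ell^2$. □

## E Subspace Recovery and the Restart

### E.1 The smoothed-gradient matrix

We recall two facts from [PB, Lems. D.16–D.17], with their proofs. The Hermite expansion shows that $\nabla U_1$ is bounded on $L^2(\gamma_d)$. Hence
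$$\|G(f)-G(f')\|_{\mathrm F}\le C(\|f\|+\|f'\|)\|f-f'\|.\tag{16}$$

Next, $G(f^\star)=EG(h)E^\top$, and $G(h)\succeq\kappa_0I_m$ for some $\kappa_0>0$, uniformly on $\mathcal H^s$. Indeed, suppose $u^\top G(h)u=0$ for a unit vector $u$. A Hermite basis adapted to $u$ then shows that $h$ is constant along $u$. This is impossible for a nonzero compactly supported function. Uniformity follows from (16) and the compactness of $\mathcal H^s$ in $L^2$.

**Proof of Cor. 3.2.** In Prop. C.1, use the measure given by (4) at $\lambda_N$. Then $\lambda\le r\lessapprox N^{-\rho_0}$. The operator $(x_i-\partial_i)\partial_j$ preserves Hermite degree, so it commutes with $U_1$. Therefore
$$G(\hat f)_{ij}-G(f^\star)_{ij}=\langle\Delta,g_{ij}+g_{ji}\rangle+O(\|\Delta\|^2),\qquad g_{ij}=(x_i-\partial_i)\partial_jU_2f^\star.$$
Because $f^\star$ is bounded, $g_{ij}$ and each of its derivatives are $O(1+|x|)$.

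Let $\tilde g=g_{ij}\,\zeta(\cdot/R)$, where $\zeta$ is a smooth cutoff equal to one on $[-1,1]^d$. Then $\|\tilde g-g_{ij}\|\le C/N$, $\|\tilde g\|\le C$ and $|\tilde g|\le\ell$. Apply Lem. A.1 to $\tilde g(R\,\cdot)$ and rescale $w$. This gives $\tilde g=\psi[\omega]$ with $\|\omega\|+M(\omega)\lessapprox1$. By (12), (13), and (7) with $\Phi=\tilde g(x)u$, w.h.p.
$$|\langle\Delta,g_{ij}\rangle-P_N\xi\tilde g|\lessapprox N^{-\rho_0}.$$

Since $\rho_0>1/2$ and $\mathbb E(P_N\xi\tilde g)^2\le C/N$, we obtain $\mathbb E\|G(\hat f)-G(f^\star)\|_{\mathrm F}^2\le C/N$. By (12) and (16), exactly $m$ eigenvalues exceed the threshold w.h.p. The Davis–Kahan inequality with gap $\kappa_0$ finishes the proof. □

### E.2 Proof of Thm. 5.1

**Step 1: the first run.** We claim that $\|f_\lambda-f^\star\|\le C\ell^{-c}$ uniformly on $\mathcal F^s$, for some $c>0$.

For $A=\sqrt\ell$ and $\lambda=1$, apply Lem. A.2(a) to $\alpha_{\le T}$ with $T=A^{1/5}$ and $\varepsilon=1/A$. By (3) and (5), the population objective at this law is at most $C(A^{-2s/5}+A^{-1/2})$. For the fixed-prior variant, use (4) and Lem. A.2(a) with $\varepsilon=\lambda=1/\ell$. This proves the claim in both cases.

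The reflection $S=2\Pi^\star-I$ preserves the target, the design and the prior. By uniqueness of $\nu_\lambda$, we have $f_\lambda\circ S=f_\lambda$. Hence $G(f_\lambda)$ commutes with $\Pi^\star$. By (16), its eigenvalues are at least $\kappa_0/2$ on the range of $\Pi^\star$ and at most $C\ell^{-c}$ on the kernel. Thus $\Pi(f_\lambda)=\Pi^\star$ exactly.

By (2), $d\hat\nu/d\nu_0\le\exp(4A\|Y\|_N/\lambda)\le e^{C\ell}$ w.h.p. So $\hat\nu(|w|>\ell)\le e^{C\ell-c\ell^2}$, and $\Gamma_\ell(\hat\nu)\lessapprox1/N$. Lem. B.4 gives $\|\hat f-f_\lambda\|\lessapprox N^{-1/2}$. By (16) and the Davis–Kahan inequality, w.h.p. $\hat\Pi=\Pi(\hat f)$ has rank $m$ and
$$\|\hat\Pi-\Pi^\star\|_{\mathrm F}\lessapprox N^{-1/2}.$$
We condition on a first sample with these properties.

**Step 2: the cost of projecting.** The frame $E'=\hat\Pi E(E^\top\hat\Pi E)^{-1/2}$ equals $\hat EO$ for an orthogonal matrix $O$. It satisfies $\delta:=\|E'-E\|_{\mathrm F}\lessapprox N^{-1/2}$. We may assume $\delta>0$.

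Put $s'=\min\{s,1\}$, and let $h_\delta$ be a compactly supported mollification of $h$ at scale $\delta$. Then
$$\|h-h_\delta\|_{L^2}\le C\delta^{s'},\qquad\|\nabla h_\delta\|_{L^2}\le C\delta^{s'-1}.$$
Along $E_t=(1-t)E+tE'$, the vector $E_t^\top X$ has a uniformly bounded density. Moreover, $\mathbb E[|X|^2\mid E_t^\top X]$ is bounded on the support of $h_\delta$. Integrating the derivative in $t$ gives
$$\|h_\delta(E^\top\cdot)-h_\delta(E'^\top\cdot)\|\le C\delta\|\nabla h_\delta\|_{L^2}.$$
Since $2s+m>2$, it follows that
$$\|f^\star-h(E'^\top\cdot)\|^2\le C\delta^{2s'}\lessapprox N^{-2s/(2s+m)}.\tag{17}$$

**Step 3: the second run.** Its input is $Z=\hat E^\top X\sim\gamma_m$, and its regression function $\tilde f(Z)=\mathbb E[f^\star(X)\mid Z]$ is bounded. By Hoeffding's lemma, the noise $\xi+f^\star(X)-\tilde f(Z)$ is sub-Gaussian given $Z$. The assumptions of Appendix B therefore hold with $d=m$.

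The function $f^\circ(z)=h(O^\top z)$ belongs to $\mathcal F^s$ in dimension $m$. Conditional expectation is an orthogonal projection, so the left side of (17) bounds both $\|f^\circ-\tilde f\|^2$ and $\|\tilde f(\hat E^\top\cdot)-f^\star\|^2$.

For the restarted estimator, apply the first case of Prop. D.1 with a dyadic $T\asymp N^{1/(2s+m)}$. For the fixed-prior variant, apply Prop. C.1 with the measure (4) for $f^\circ$ and a dyadic $\lambda\asymp\lambda_N$, where $\lambda_N$ is computed with $d=m$. In the stated range of $s$, we then have $\rho=2s/(2s+m)$ and $\lambda_N\ge N^{-2}$. In either case, w.h.p. one candidate has squared error $\lessapprox N^{-2s/(2s+m)}$.

**Step 4: selection.** There are $O(\ell)$ candidates. They are bounded by $\ell$ and independent of the third sample. For a candidate $f$, the excess loss is $(f-f^\star)^2-2\xi(f-f^\star)$.

By Bernstein's inequality and the Gaussian tail, its sample mean differs from $\|f-f^\star\|^2$ by at most $\frac12\|f-f^\star\|^2+C\ell^C/N$, simultaneously for all candidates, w.h.p. The selected predictor therefore has squared error at most three times that of the best candidate, plus $C\ell^C/N$. The exceptional events together contribute $O(\ell^2N^{-10})$ to the expectation. □
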